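# One-Pass Estimation of Kernel Matrix Spectral Norm in Stable-Rank Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the memory needed to estimate the spectral norm of a kernel matrix $K$ whose $n$ data points are read once, in arbitrary order. Let $s=\|K\|_F^2/\|K\|^2$ be the stable rank. For constant relative error, random Fourier features and uniform subsampling need size of order $n/\|K\|$, and matrix sketching needs $s^2$. We prove that memory for $\tilde O(s)$ data points suffices for every normalized kernel with nonnegative features. This includes the Gaussian, Laplacian and Matérn kernels in any dimension.**

**More precisely, relative error $\delta$ costs $\tilde O(s/\delta^3)$ points, and $\Omega(s/\delta^2)$ bits are necessary. The result extends the CountSketch guarantee for the largest frequency in a stream to kernels. The algorithm flags points with suitable but unknown probabilities, learns from the flags where the data are dense, and runs power iteration over independent samples. We bound memory only, and the update time is exponential.**

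***Index Terms*—kernel matrix, spectral norm, data stream, nonnegative feature, stable rank**

## I. Introduction

The spectral norm of a kernel matrix measures the leading component of the data in feature space, and it enters many guarantees for kernel methods. Cao, Shafaei, Yang and Lan [1] estimate it from random features [2], so that a small summary replaces the matrix. Other fast estimators use kernel density estimation and keep all the data [3], [4].

This paper asks how small the summary can be. If $x_1,\ldots,x_n$ arrive one at a time, how much must be remembered in order to estimate $\|K\|$, where $K(i,j)=k(x_i,x_j)$, to small relative error?

Two kinds of answer are known. The first has error proportional to the trace $n$. The estimator of [1] runs in one pass if one maintains $Z^\top Z$, where $Z$ is the $n$-by-$q$ feature matrix. Since $\|Z\|^2\ge\|Z\|_F^2/q\approx n/q$, it needs $q=\Omega(n/\|K\|)$. Uniform subsampling and streaming kernel PCA [5] are governed by the same ratio.

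The second kind applies a bilinear sketch to the feature covariance [6], [7]. It gives error $\varepsilon\|K\|_F$ from $O(\varepsilon^{-4})$ numbers, and hence constant relative error from $O(s^2)$ numbers. For linear sketches of general matrices this is optimal [8].

One always has $s\le n/\|K\|$, and both bounds can be quadratically larger than $s$. For example, let $n^{2/3}$ points have mutual kernel value $n^{-1/3}$, and let all other pairs be far apart. Then $s\approx n^{1/3}$, while $n/\|K\|\approx s^2\approx n^{2/3}$. For the equality kernel, however, $\|K\|$ is the largest frequency in the stream, and CountSketch [9] needs only $\tilde O(s)$ memory.

We show that $\tilde O(s)$ points suffice for all kernels with nonnegative features. To our knowledge this was not known for the Gaussian kernel. The closest streaming work, by Zhang [10], uses nonnegative Gaussian features to estimate density statistics such as the sum of the entries of $K$.

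Our starting point is that $\tilde O(s)$ rows, drawn in proportion to their squared norms, determine the spectral norm to constant relative error [11], [12]. Those results need the row norms in order to reweight the sample. The norms can be obtained by random access to $K$ [13], but a stream has already discarded the points on which they depend.

The proof overcomes this in three steps. First, an online form of precision sampling [14] flags each point with a suitable probability, without revealing that probability. Second, Littlestone's Winnow [15] turns the flags into explicit sampling probabilities. These may be too small for many points, and our main lemma shows that those points span a submatrix of small norm. Finally, a cycle estimator in the spirit of [16], [17] recovers the norm. As in online row sampling [18], each point is scored only against its predecessors.

**TABLE I. Notations**

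| Symbol | Meaning |
|---|---|
| $M[S]$ | principal submatrix of $M$ on the index set $S$ |
| $M\circ M'$ | entrywise product |
| $\mu$ | spectral norm of $K$ |
| $F$ | squared Frobenius norm of $K$ |
| $\mathrm{sr}(K)$ | stable rank $F/\mu^2$ |
| $D_j$ | prefix score $\sum_{i\le j}K(i,j)^2$ |
| $L$ | $4\ln n$ |

## II. Kernel Matrix Spectral Norm Approximation in One Pass

This section states the guarantee and its consequences, using the notation of Table I. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides factors polylogarithmic in $n$, $s$ and the inverse accuracy parameters. We assume $n\ge3$.

Points come from a finite set $X$ and take $b$ bits each. The stream is fixed in advance and its length is known. *Memory* is the number of bits retained between arrivals. We describe algorithms with free access to a random string. By Newman's argument [19], a fixed list of $O(nb)$ strings serves all inputs at an arbitrarily small constant loss in success probability. The random string therefore costs a nonuniform algorithm only $O(\log(nb))$ bits.

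A kernel has *nonnegative features* if $k(x,x)=1$ and

$$k(x,y)=\int\varphi_z(x)\varphi_z(y)\,dP(z),\qquad \varphi_z\ge0, \tag{1}$$

for some measure $P$. The Gaussian kernel $e^{-\|x-y\|^2}$ has this form with $\varphi_z(x)\propto e^{-2\|x-z\|^2}$. The class is closed under mixtures, so by Schoenberg's theorem [20] it contains every normalized continuous radial kernel that is positive definite in all dimensions. It also contains every collision probability of a random hash function, including the Laplacian kernel [2]. Since $X$ is finite and the cone of completely positive matrices is closed, we may take $\varphi(x)$ to be a nonnegative unit vector of finite dimension.

We will use three tools.

**Lemma II.1** (Chernoff bound for adapted sums)**.** *Let $X_1,\ldots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$. Put $S=\sum_jX_j$ and $\bar S=\sum_j\mathbb E[X_j\mid\mathcal F_{j-1}]$. With probability at least $1-2n^{-4}$,*

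$$\bar S/2-L\le S\le2\bar S+L. \tag{2}$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $e^{S-2\bar S}$ and $e^{\bar S/2-S}$ have expectation at most 1. Apply Markov's inequality. □

**Lemma II.2.** *We have $1\le D_j\le\mu$. For disjoint index sets $S,S'$,*

$$\|K[S\cup S']\|\le\|K[S]\|+\|K[S']\|,\qquad \|K\mathbf 1_S\|^2\le\mu\,\|K[S]\|\,|S|. \tag{3}$$

*Proof.* The first inequality in (3) follows from $\|K[S]\|=\|\sum_{j\in S}\varphi(x_j)\varphi(x_j)^\top\|$. The other claims follow from $K(j,j)=1$ and $K^2\preceq\mu K$. □

The next lemma explains why scores computed on prefixes are enough.

**Lemma II.3.** *Let $B$ be a positive semidefinite matrix of order at most $n$, with nonnegative entries and unit diagonal. Put $d_j=\sum_{i\le j}B(i,j)$. Then $B\preceq9L\,\mathrm{diag}(d_j)$.*

*Proof.* It suffices to bound $v^\top Bv$ for $v\ge0$ with largest entry 1. Put $Q=\sum_jd_jv_j^2\ge1$. Split the coordinates into the class $\{v_j\le1/n\}$ and dyadic classes of the remaining values. There are at most $L$ classes.

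The restriction of $v$ to the first class has quadratic form at most 1. For a dyadic class $S$ we have $\mathbf 1_S^\top B\mathbf 1_S\le2\sum_{j\in S}d_j$, so the restriction to $S$ has quadratic form at most $8\sum_{j\in S}d_jv_j^2$. The triangle inequality for the seminorm $\sqrt{v^\top Bv}$ and Cauchy–Schwarz give $v^\top Bv\le L(1+8Q)\le9LQ$. □

### A. Main Result

**Theorem II.4.** *Suppose $k$ has nonnegative features. For every $s\ge1$ and $\delta\in(0,1)$ there is a one-pass algorithm with*

$$\tilde O(sb/\delta^3)$$

*bits of memory whose output $\hat\mu\ge0$ satisfies the following on every stream, with probability at least $0.9$:*

1. *$\hat\mu\le\|K\|$;*
2. *if $\mathrm{sr}(K)\le s$, then $\hat\mu\ge(1-\delta)\|K\|$.*

No assumption is made on the bandwidth, the spectral gap or the order of arrival. The proof is in Section III.

### B. Implications of the Main Result

Two consequences need no promise on the stable rank. In their proofs, each subroutine is repeated and the median is taken, so that all subroutines succeed together with probability at least $0.9$.

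**Corollary II.5.** *For $0<\varepsilon\le\delta<1$, one pass and $\tilde O(b/(\delta\varepsilon^2))$ bits suffice to estimate $\|K\|$ with error at most $\max\{\delta\|K\|,\varepsilon\|K\|_F\}$.*

*Proof.* For each $\eta\in\{\delta,2\delta,4\delta,\ldots\}$ below 1, apply Theorem II.4 with accuracy $\eta$ and $s=4\eta^2/\varepsilon^2$. Return the largest output, which is at most $\mu$. The memory bounds form a geometric series with the stated sum.

Let $x=\varepsilon\sqrt F/\mu$. If $x\ge1$, the error is at most $\mu\le\varepsilon\sqrt F$. Otherwise take the largest listed $\eta\le\max\{\delta,x\}$. Then $x\le2\eta$, so $\mathrm{sr}(K)=x^2/\varepsilon^2\le4\eta^2/\varepsilon^2$. That run has error at most $\eta\mu$. □

For constant $\delta$ this is the $\varepsilon^{-2}$ rate of CountSketch. For $\delta=\varepsilon$ it gives purely additive error $\varepsilon\|K\|_F$ from $\tilde O(\varepsilon^{-3})$ points, compared with $\varepsilon^{-4}$ measurements for general matrices [7], [8].

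**Corollary II.6.** *For $2\le a\le\sqrt n$, one pass and $\tilde O(bn/a^2)$ bits suffice to output a number in $[\|K\|/a,\|K\|]$.*

*Proof.* Since $F=\|\sum_j\varphi(x_j)\otimes\varphi(x_j)\|^2$, the sketch of Alon, Matias and Szegedy [21] gives $\tilde F\in[F/2,F]$ from $\tilde O(1)$ bits. Apply Theorem II.4 with $\delta=1/2$ and $s=2n/a^2$, and return $\max\{\hat\mu,(\tilde F/n)^{1/2}\}$. This is at most $\mu$ because $F\le n\mu^2$. If $\mathrm{sr}(K)\le s$, then $\hat\mu\ge\mu/2$. Otherwise $\tilde F/n\ge s\mu^2/(2n)=\mu^2/a^2$. □

Uniform subsampling needs order $n/a$ points for this task. Section IV shows that the rate $n/a^2$ and the linear dependence on $s$ are both optimal.

## III. Power Iteration on Learned Samples

In this section $n$ is larger than a suitable absolute constant. The proof of Theorem II.4 removes this assumption.

### A. Flagging Points

**Lemma III.1.** *Given $\Phi\ge F$ and $\tau>0$ with $2\mu\le\tau^2\le\Phi$, a one-pass procedure can flag points on arrival so that the flags are independent and*

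$$\Pr\{j\text{ is flagged}\}\ge D_j/\tau^2. \tag{4}$$

*With probability at least $1-1/n$, it raises $O(L\Phi/\tau^2)$ flags and uses $O(L^3\Phi/\tau^2)$ bits.*

*Proof.* Put $\psi_j=\varphi(x_j)\otimes\varphi(x_j)$ and $g_j=\sum_{i\le j}\psi_i$. These vectors are nonnegative, $\langle\psi_j,g_j\rangle=D_j$, and $\|g_j\|^2\le F$. We first build a sampler that fires at most once.

Let $C_0$ be a large constant, $\Phi'=C_0L\Phi$ and $\gamma=n^{-3}$. For each coordinate $z$, independently draw $u_z$ uniformly from $(0,1)$, and put $t_z=(u_z\Phi')^{-1/2}$. Let $v_i(z)$ be $t_z\psi_i(z)$ rounded down to a multiple of $\gamma$, and let $y_i=v_1+\cdots+v_i$.

The sampler maintains $Gy_i$, where $G$ has $R=\lceil C_0L\rceil$ rows of independent random signs. At step $i$ it forms $\hat y_i=G^\top Gy_i/R$ and fires with probability

$$\min\Big\{1,\ \tfrac14\sum_zv_i(z)\,\mathbf 1\{\hat y_i(z)\ge\tfrac12\}\Big\}. \tag{5}$$

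It halts after firing, or if a counter exceeds $n^4$ in absolute value. Its memory is $O(L^2)$ bits.

Fix $j$, and call $z$ *useful* if $\psi_j(z)\ge2\gamma g_j(z)>0$. For useful $z$, let $E_z$ be the event that both of the following hold:

- (a) $1\le t_zg_j(z)\le2$;
- (b) the coordinates of $y_j$ other than $z$ have sum of squares at most $1/16$, and at most $n^7$ of them are nonzero.

The two conditions are independent, and (a) has probability $3g_j(z)^2/(4\Phi')$. For (b), put $w_{z'}=t_{z'}g_j(z')$, so that $y_j(z')\le w_{z'}\mathbf 1\{w_{z'}\ge\gamma\}$. Integration over $u_{z'}$ gives

$$\sum_{z'}\Pr\{w_{z'}\ge x\}\le\frac{F}{x^2\Phi'},\qquad \sum_{z'}\mathbb E\big[w_{z'}^2\mathbf 1\{\gamma\le w_{z'}\le1\}\big]\le\frac{2LF}{\Phi'}.$$

Use the first bound at $x=1$ and $x=\gamma$. Markov's inequality shows that (b) fails with probability at most $(2+32L)F/\Phi'\le1/2$. The events $E_z$ are disjoint, because (a) implies $y_j(z)\ge1-n\gamma$.

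Fix values of the $u$'s in $E_z$. For $i\le j$ we have $0\le y_i\le y_j$. Thus $\|y_i\|^2\le5$ and $\|y_i\|_1\le n^4$, so no counter overflows. By Hoeffding's inequality, each coordinate of $\hat y_i-y_i$ exceeds $1/8$ in absolute value with probability at most $2e^{-R/640}$. With probability at least $1/2$, this happens for no $i\le j$ and no coordinate in the support of $y_j$.

In that case only $z$ can contribute to (5) up to time $j$, and it does contribute at time $j$. The firing probabilities before $j$ sum to at most $y_j(z)/4\le1/2$. Since $z$ is useful, the firing probability at $j$ is $v_j(z)/4\ge\psi_j(z)/(8g_j(z))$. Therefore

$$\Pr\{\text{fires at }j\}\ge\frac1{100\Phi'}\sum_{z\text{ useful}}\psi_j(z)g_j(z)\ge\frac{D_j-2\gamma F}{100\Phi'}\ge\frac{D_j}{200\Phi'}. \tag{6}$$

Now run a Poisson number of independent samplers, with mean $N=400\Phi'/\tau^2$, and flag $j$ if any of them fires at $j$. The numbers of firings at different times are independent Poisson variables, with means at least $2D_j/\tau^2$. Since $D_j/\tau^2\le1/2$ and $1-e^{-2x}\ge x$ on $[0,1/2]$, we obtain (4). There are at most $2N$ samplers with probability at least $1-e^{-N/3}\ge1-1/n$. □

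### B. Learning the Sampling Probabilities

The flagged points cannot be reweighted, because their probabilities are unknown. We use them as training examples instead.

A *test* is a pair $(h,\kappa)$, where $h\subseteq\{1,\ldots,n\}$ and $\kappa=2^i$ for an integer $|i|\le L$. It *accepts* $j$ if

$$\sum_{a\in h,\ a<j,\ a\text{ flagged}}\min\{1,K(a,j)/\kappa\}\ge3L. \tag{7}$$

Fix $\beta\in(0,1]$. For each *level* $\alpha\in\{1,2,4,\ldots\}$ with $\alpha\le\min\{n,\tau^2\}$, run a copy of Winnow. Each test starts with weight $n^{-|h|-1}$. On arrival, $j$ is *covered* at level $\alpha$ if the tests accepting it have total weight greater than 1. The weights then change as follows.

- *Promotion.* If $j$ is flagged and not covered, double the weight of every test accepting $j$.
- *Demotion.* If $j$ is covered, toss a fresh coin with success probability $\theta_\alpha=\beta\alpha/\tau^2$. On success, halve the weight of every test accepting $j$.

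The weights are never stored. We store the flagged points and the demotion points, together with their indices and the updates they caused at each level. By (7), these records determine all weights. The learned score, available when $j$ arrives, is

$$\hat D_j=1+\sum_\alpha2\alpha\,\mathbf 1\{j\text{ is covered at level }\alpha\}. \tag{8}$$

**Lemma III.2.** *Under the assumptions of Lemma III.1, with probability at least $0.99$ the procedure uses $O(L^2(b+L)\Phi/\tau^2)$ bits, and the set $U=\{j:\hat D_j<D_j\}$ satisfies*

$$\sum_j\hat D_j\le CL^2\Phi/\beta,\qquad\|K[U]\|\le CL^5(\beta\mu+\tau). \tag{9}$$

*Proof.* Use the filtration generated by the flags, the demotion coins and the auxiliary coins introduced below. It does not include the internal state of the samplers. Whether $j$ is covered is determined before step $j$, and the flag of $j$ is independent of the past. We apply Lemma II.1 at most $O(nL^3)$ times. With probability at least $0.99$, all these applications succeed and the resource bounds of Lemma III.1 hold. We work on this event.

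*Step 1: memory and total score.* At each level the initial total weight is at most $(2L+1)e/n\le1$. A promotion adds at most 1 to the total, and a demotion removes at least $1/2$. Hence the number of demotions is at most twice the number of flags plus 2, which is $O(L\Phi/\tau^2)$. There are at most $L$ levels, so the memory bound follows.

If $n_\alpha$ points are covered at level $\alpha$, then (2) gives $\theta_\alpha n_\alpha=O(L\Phi/\tau^2)$. Thus $\alpha n_\alpha=O(L\Phi/\beta)$. Summing over levels and using $n\le\Phi$ proves the first part of (9).

A test is promoted only when its weight is at most 1, so its weight never exceeds 2. Consequently every test satisfies

$$\#\text{promotions}\le\#\text{demotions}+1+(|h|+1)\log_2n. \tag{10}$$

*Step 2: peeling the missed points.* Fix a level $\alpha$ and put

$$Y_0=\{j:\alpha\le D_j<2\alpha,\ j\text{ is not covered at level }\alpha\},\qquad\sigma=\|K[Y_0]\|.$$

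For each power of two $\lambda\le n$ with $\lambda^2\ge512L^2\tau^2$, define

$$Y_{i+1}=\Big\{j\in Y_i:\sum_{a\in Y_i,\ a<j}K(a,j)\ge\lambda\Big\},\qquad0\le i\le L.$$

Membership of $j$ in each of these sets is determined before step $j$. We claim that

$$|Y_{i+1}|\le\frac{1024\beta\mu\sigma+256L^2\tau^2}{\lambda^2}\,|Y_i|. \tag{11}$$

*Step 3: a short test that accepts $Y_{i+1}$.* Put $\kappa=4\alpha/\lambda$ and $\nu=64L\alpha/\lambda^2$, so that $\nu\le\alpha/\tau^2$. For the analysis only, thin the flags by independent coins so that each index with $D_j\ge\alpha$ is flagged and retained with probability exactly $\nu$. This is possible by (4). Let $h$ consist of the retained flagged indices in $Y_i$, and let $\Omega$ be the set accepted by $(h,\kappa)$.

For each $j$, the left side of (7) is an adapted sum whose conditional means add up to

$$\bar S_j=\nu\sum_{a\in Y_i,\ a<j}\min\{1,K(a,j)/\kappa\}.$$

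Let $j\in Y_{i+1}$. The entries $K(a,j)>\kappa$ with $a<j$ sum to at most $D_j/\kappa\le\lambda/2$. Hence $\bar S_j\ge\nu\lambda/(2\kappa)=8L$, and (2) shows that $j$ is accepted. Thus $Y_{i+1}\subseteq\Omega$.

Conversely, if $j\in\Omega$, then (2) gives $\bar S_j\ge L$. So $(K\mathbf 1_{Y_i})_j\ge L\kappa/\nu=\lambda/16$. By (3),

$$|\Omega|\le256\mu\sigma|Y_i|/\lambda^2. \tag{12}$$

*Step 4: proof of (11).* We may assume $Y_{i+1}$ is nonempty. Then $\nu|Y_i|\ge8L$ by Step 3, so (2) gives $|h|\le3\nu|Y_i|$.

Every flagged point of $Y_{i+1}$ is uncovered and accepted, so it promotes the test. By (2) and (4), the test has at least $\alpha|Y_{i+1}|/(2\tau^2)-L$ promotions. Membership of $j$ in $\Omega$ is determined before step $j$, so (2) also shows that the test has at most $2\theta_\alpha|\Omega|+L$ demotions. Inequality (10) holds for all tests, including this random one. It gives

$$\frac{\alpha|Y_{i+1}|}{2\tau^2}\le2\theta_\alpha|\Omega|+2L+1+(|h|+1)\log_2n\le2\theta_\alpha|\Omega|+2L\nu|Y_i|.$$

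Substituting (12) and the values of $\theta_\alpha$ and $\nu$ proves (11).

*Step 5: the norm.* Let $\lambda$ be the least power of two with

$$\lambda^2\ge2048\beta\mu\sigma+512L^2\tau^2.$$

Suppose $\lambda\le n$. By (11), each $Y_{i+1}$ has at most half the size of $Y_i$, so $Y_0$ is a union of at most $L$ sets $Y_i\setminus Y_{i+1}$. The prefix row sums of $K[Y_i\setminus Y_{i+1}]$ are at most $\lambda+1\le2\lambda$. Lemma II.3 and (3) give $\sigma\le18L^2\lambda$. If $\lambda>n$, this inequality is trivial.

In both cases $\sigma\le CL^2(\sqrt{\beta\mu\sigma}+L\tau)$, which implies $\sigma=O(L^4\beta\mu+L^3\tau)$. Since $1\le D_j\le\min\{n,\tau^2\}$, every $j\in U$ belongs to the set $Y_0$ of some level. Summing over the levels by (3) completes the proof. □

### C. Power Iteration over Independent Samples

We use a fresh sample for each multiplication by $K$.

**Lemma III.3.** *Let $A\ne0$ be positive semidefinite of order at most $n$. Let $\Xi_1,\ldots,\Xi_r$ be diagonal matrices whose diagonal entries are all independent, with $\Xi_t(j,j)=1/p_j$ with probability $p_j>0$ and $0$ otherwise. Put $V=\mathrm{diag}(1/p_j-1)$ and $\rho=\|V^{1/2}(A\circ A)V^{1/2}\|$. Then $\Gamma_A=\mathrm{tr}(\Xi_1A\cdots\Xi_rA)$ satisfies*

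$$\mathbb E\Gamma_A=\mathrm{tr}A^r,\qquad\frac{\mathbb E\Gamma_A^2}{(\mathbb E\Gamma_A)^2}\le\Big(1+\frac{\rho\,n^{2/r}}{\|A\|^2}\Big)^r. \tag{13}$$

*Proof.* The m. is given by independence. Put $M=A\otimes A$, and define $\Delta$ by $\Delta e_j=e_j\otimes e_j$. Since $\mathbb E[\Xi_t\otimes\Xi_t]=I+\Delta V\Delta^\top$,

$$\mathbb E\Gamma_A^2=\mathrm{tr}\big(M+M^{1/2}\Delta V\Delta^\top M^{1/2}\big)^r.$$

The second summand has norm $\rho$, because $\Delta^\top M\Delta=A\circ A$. Weyl's inequality and Minkowski's inequality give

$$(\mathbb E\Gamma_A^2)^{1/r}\le(\mathrm{tr}M^r)^{1/r}+\rho\,n^{2/r}.$$

Finally, $\mathrm{tr}M^r=(\mathrm{tr}A^r)^2\ge\|A\|^{2r}$. □

Algorithm 1 combines the three components. The constant $c$ is sufficiently small.

---

**Algorithm 1** One run with guess $\Phi$

**Input:** stream $x_1,\ldots,x_n$, parameters $s,\delta,\Phi$

1: Set $r=\lceil2L/\delta\rceil$, $\beta=c\delta/L^5$, $\tau=\beta\sqrt{\Phi/s}$ and $\omega=c\Phi/(sLr)$

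**for** $j=1,\ldots,n$ **do**

2: Decide whether to flag $j$, as in Lemma III.1

3: Compute $\hat D_j$ by (8) and update the Winnow records

4: Set $p_j=\min\{1,\hat D_j/\omega\}$

5: For each $t\le r$ independently, add $(x_j,\hat D_j)$ to sample $t$ with probability $p_j$

**end for**

**Output:** $(\Gamma_K/n^2)^{1/r}$, where sample $t$ defines $\Xi_t$

---

Computing $\Gamma_K$ requires kernel values only between stored points. The algorithm does not know the set $U$ of Lemma III.2. It does not need to, because those points can only increase $\Gamma_K$, and the $r$-th root absorbs the loss in Markov's inequality.

*Proof of Theorem II.4.* We first arrange that

$$n\text{ is large},\qquad\mu\ge\sqrt n,\qquad s/\delta\le n^{1/10}. \tag{14}$$

To do so, treat each arrival as $J=\lceil(Cns/\delta)^{10}\rceil$ identical arrivals, and divide the final answer by $J$. This multiplies $n$ and $\mu$ by $J$ and preserves the stable rank. The new value of $L$ is logarithmic in the original $ns/\delta$.

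Run Algorithm 1 for every power of two $\Phi\in[1,2n^2]$. Give each run the memory cap

$$Cs\delta^{-3}L^{10}(b+L). \tag{15}$$

A run that exceeds the cap outputs 0. Return the largest output. There are $O(L)$ runs, so the memory is as claimed.

*Upper bound.* Consider any run without its cap. Conditionally on the learned scores, $\Gamma_K$ is nonnegative and has expectation $\mathrm{tr}K^r\le n\mu^r$. Its output therefore exceeds $\mu$ with probability at most $1/n$. A union bound over the runs proves the first assertion.

*Lower bound.* Suppose $\mathrm{sr}(K)\le s$, and consider the run with $F\le\Phi<2F$. Then $\mu^2\le\Phi\le2s\mu^2$. By (14), $2\mu\le\tau^2\le\Phi$, and also $\tau\le2\beta\mu$.

Condition on an outcome of the flagging and learning procedures for which Lemma III.2 holds. The expected total size of the $r$ samples is at most

$$\frac r\omega\sum_j\hat D_j=O(sr^2L^3/\beta)=O(sL^{10}/\delta^3).$$

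Thus the run respects (15) with probability at least $0.99$.

Let $A$ be the principal submatrix of $K$ on the complement of $U$. By (3) and (9), for small $c$,

$$\|A\|\ge\mu-\|K[U]\|\ge(1-\delta/2)\mu.$$

The matrix $K\circ K$ is positive semidefinite, so Lemma II.3 gives $K\circ K\preceq9L\,\mathrm{diag}(D_j)$. For $j\notin U$ we have $(1/p_j-1)D_j\le\omega$. Hence Lemma III.3 applies to $A$ with

$$\rho\le9L\omega\le18c\mu^2/r.$$

Since $n^{2/r}\le2$ and $\|A\|\ge\mu/2$, the ratio in (13) is at most $e^{144c}\le1+1/400$. By Chebyshev's inequality, $\Gamma_A\ge\|A\|^r/2$ with probability at least $0.99$.

All entries of $K$ are nonnegative, so $\Gamma_K\ge\Gamma_A$. The output is then at least

$$(2n^2)^{-1/r}\|A\|\ge e^{-\delta/2}(1-\delta/2)\mu\ge(1-\delta)\mu.$$

The total failure probability is at most $0.03+O(L/n)$, which leaves room for removing the random string. □

## IV. Optimality

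The matching lower bounds are inherited from frequency estimation. We include the standard reductions to show that they already apply to the Gaussian kernel on the line.

**Proposition IV.1.** *Consider the kernel $e^{-(x-y)^2}$ on integer points with $O(\log n)$ bits.*

1. *For $s\ge10$ and $\delta\le1/4$, the guarantee of Theorem II.4 requires $\Omega(s/\delta^2)$ bits on streams of length $\Theta(s/\delta^2)$.*
2. *The guarantee of Corollary II.6 requires $\Omega(n/a^2)$ bits.*

*Proof.* Represent item $i$ by the point $ni$. Distinct items have kernel value at most $e^{-n^2}$, so $\|K\|$ lies between the largest frequency and that frequency plus $0.1$.

For the first claim, put $f=\lfloor1/(4\delta)\rfloor$ and $m=\lfloor sf^2/2\rfloor$. Alice holds $\xi\in\{0,1\}^m$ and inserts item $2i+\xi_i$ for each $i$. Bob holds an index $i$ and inserts $f$ copies of item $2i+1$. The largest frequency is $f+\xi_i$, and

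$$F\le m+(f+1)^2+1\le sf^2,$$

so $\mathrm{sr}(K)\le s$. Since $(1-\delta)(f+1)\ge f+1/2$, the estimate reveals $\xi_i$. This one-way communication problem requires $\Omega(m)$ bits [22].

For the second claim, use $t$-party set disjointness with $t=\lceil2a\rceil$ on a universe of size $\Theta(n)$. Pad the stream with new distinct items. The largest frequency is either 1 or $t$, and the estimate distinguishes these cases. One-way protocols need $\Omega(n/t)$ bits in total [23], so some memory state has $\Omega(n/t^2)$ bits. □

## V. Conclusion and Future Work

For kernels with nonnegative features, the stable rank governs the worst-case memory needed to estimate the spectral norm in one pass. At constant accuracy, the upper and lower bounds agree up to logarithmic factors and the cost of storing one point. This improves quadratically on general matrix sketching, and it replaces the ratio $n/\|K\|$ that limits random Fourier features and uniform sampling by a quantity that is never larger.

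Three questions remain open. First, our implementation sums over exponentially many tests and over the whole feature space, and we do not know whether the same memory is achievable with polynomial update time. Second, the optimal dependence on the accuracy lies between $\delta^{-2}$ and $\delta^{-3}$. Third, the proof uses nonnegativity throughout, so it does not cover deletions or kernels that have only signed features.
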